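# When Can LLM Judges Rank? An Exact Threshold for Multi-Level Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Large language models (LLMs) are often ranked using scores from other LLMs, with no gold-standard labels. Vossler et al. (2026) showed that a consistent, monotone judge identifies the true ranking on a two-level scale, and that on larger scales there exist candidates it cannot rank. We determine exactly which candidates these are. Suppose a judge using $M$ levels gives two candidates the lowest score with frequencies $p\le q$. Their order is identifiable if and only if both $q/p$ and $(1-p)/(1-q)$ are at least $M-1$. Below this threshold we find the exact size of the worst reversal, and we extend the criterion to any number of judges. For one judge and many candidates, explicit conditions decide whether a pair is identifiable on every leaderboard, on none, or only on some. In the last case, deciding a given leaderboard is coNP-hard. Finally, if joint scores from conditionally independent judges are observed and $M\ge3$, exactly $2M-2$ judges are needed to guarantee a ranking.

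## 1 INTRODUCTION

Expert grading of free-form answers is slow, so many benchmarks ask an LLM *judge* to score the answers of *candidate* LLMs (Zheng et al., 2023). A larger benchmark reduces sampling noise, but the judge's error rates remain unknown. Two evaluators can therefore explain the same unlimited data with opposite rankings.

Vossler et al. (2026) studied this ambiguity for judges that treat all candidates alike and give the lowest score less often to better answers. Their Theorem 1(i) shows that rankings are then identifiable on a two-level scale. Their Theorem 2 shows that, with three or more levels, some pair of candidates cannot be ranked. Its proof perturbs the judge around two exactly tied candidates. It leaves open whether the failure is limited to near ties and how to recognize it from data.

*This paper locates the boundary between identifiable and non-identifiable comparisons.* We ask (i) which observed scores determine the order of two candidates, and (ii) how the answer changes as judges and candidates are added.

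Our approach draws two candidates' true score distributions as one monotone path in the unit square. The gap in expected scores is a signed sum along this path, and each judge reveals a point in its convex hull. Optimizing over paths gives the criterion

$$\min\Big\{\frac qp,\ \frac{1-p}{1-q}\Big\}\ \ge\ M-1 .$$

For $M=2$ it always holds, which recovers the earlier positive result. For $M=5$ it holds for at most $1/256$ of all pairs of score distributions. Non-identifiability thus extends far beyond near ties.

We then treat panels of judges, including judges that are monotone at every cutoff of the scale, and leaderboards of any size. Lastly, we determine how many judges are needed when their joint scores can be used.

## 2 RELATED WORK

**Identifiability with LLM judges.** The model and the question come from Vossler et al. (2026), who also suggested informally that well-separated candidates should be easier to rank. Chen et al. (2026) give sharp bounds on a binary prevalence using externally calibrated LLM reports. M. Xu et al. (2026) and J. Xu et al. (2026) study identifiability in Bradley–Terry models of pairwise verdicts. We know of no earlier exact criterion for ranking on a multi-level scale under monotonicity alone.

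**Misclassification and partial identification.** Nondifferential error attenuates binary comparisons (Bross, 1954) and can reverse trends across several categories (Dosemeci et al., 1990). Bond and Lang (2019) study reversals caused by an unknown rescaling of a latent variable, whereas our scale is fixed and the reports are noisy. Henry et al. (2014) characterize identified sets for mixtures with shared components. We optimize a difference of means over such a set with ordered components. Our constructions use quantile splitting, as in Horowitz and Manski (1995). The path is the ordinal dominance graph (Bamber, 1975), whose convex hull is familiar from ROC analysis (Provost and Fawcett, 2001).

**Computational limits.** Nonnegative matrix factorization is NP-hard (Vavasis, 2009), and identifiability of constrained hidden Markov models is coNP-hard (Zubia and Jansen, 2026). In our problem a factorization always exists, and the question concerns a single sign. We give a direct reduction from vertex cover.

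**Conditionally independent raters.** In the model of Dawid and Skene (1979), $2M-1$ raters that each separate the classes identify an $M$-class mixture (Teicher, 1963; Tahmasebi et al., 2018). Monotonicity then labels the classes (Hu, 2008). The sufficiency half of our Theorem 4 is an application of Lovitz and Petrov (2023). Our contribution there is that even the ranking cannot be guaranteed with fewer judges.

## 3 A PLANAR PERSPECTIVE

There are $J$ judges, $K$ candidates and $M\ge2$ score levels. Candidate $k$ has true score distribution $\pi_k$ and expected true score $\mu_k=\sum_m m\pi_{k,m}$. The *vertex* $\theta^{(j)}_m$ is the distribution of judge $j$'s score, also in $\{1,\dots,M\}$, on answers with true score $m$. We observe the distribution $\gamma^{(j)}_k$ of the scores that judge $j$ gives candidate $k$.

**Assumption 1 (Strong constancy).** The vertices do not depend on the candidate, so $\gamma_k^{(j)}=\sum_m\pi_{k,m}\theta^{(j)}_m$.

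**Assumption 2 (Monotonicity).** Each judge has a known nonempty set of cutoffs $C_j\subseteq\{1,\dots,M-1\}$. For each $s\in C_j$, the probability $x_m=\sum_{t\le s}\theta^{(j)}_{m,t}$ is strictly decreasing in $m$.

The *baseline* case $C_j=\{1\}$ is Assumption 3 of Vossler et al. Taking all cutoffs gives a strict form of the stochastic ordering built into their Bayesian prior.

A *test* is a pair $i=(j,s)$ with $s\in C_j$. For candidates $a$ and $b$, let $p_i$ and $q_i$ be their respective frequencies of a score at most $s$ from judge $j$. We assume that all candidates' frequencies at all tests lie in $(0,1)$. A frequency of $0$ or $1$ would force the true score to be always $M$ or always $1$, which makes comparison with that candidate immediate.

A *compatible model* is a choice of vertices and true score distributions that satisfies both assumptions and reproduces the observations. The order of $a$ and $b$ is *identifiable* if $\mu_a-\mu_b$ has the same sign (positive, zero or negative) in every compatible model. A full ranking is identifiable when every pair is.

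Put $A_t=\sum_{m\le t}\pi_{a,m}$ and $B_t=\sum_{m\le t}\pi_{b,m}$. The points $z_t=(A_t,B_t)$ form a monotone path from $z_0=(0,0)$ to $z_M=(1,1)$. Three properties of this path drive the analysis.

**1. The score gap is a signed sum of heights.** Summation by parts gives

$$\mu_a-\mu_b=\sum_{t=1}^{M-1}(B_t-A_t).\tag{1}$$

**2. Each test reveals a point in the convex hull.** With $x_0=1$ and $x_{M+1}=0$,

$$(p_i,q_i)=\sum_{t=0}^M(x_t-x_{t+1})\,z_t.\tag{2}$$

This is a convex combination, and $z_1,\dots,z_{M-1}$ have positive weight.

**3. Disjoint supports correspond to staircases.** Every step is horizontal, vertical or zero exactly when $\pi_a$ and $\pi_b$ have disjoint supports. We call such a path a *staircase*.

## 4 EXACT LIMITS OF RANKING IDENTIFIABILITY

We start with one judge and two candidates, then add judges, and then add candidates. All proofs are in the Appendix.

### 4.1 One judge

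Suppose that on a five-level scale, $a$ receives the lowest score 25% of the time and $b$ receives it 90% of the time. Candidate $b$ can still be better. Let its true score always be 4, and let $a$'s be 1 with probability $0.26$ and 5 otherwise, so $\mu_a=3.96$. A monotone judge with $x_1=25/26$, $x_4=0.9$ and $x_5=0$ produces these frequencies.

Here the path waits at one corner below the diagonal for as many steps as possible. For one judge, this configuration and its mirror image are the worst cases.

> **Theorem 1.** Consider one baseline judge and two candidates with lowest-score frequencies $p\le q$. Let
> $$\Lambda=\min\Big\{\frac qp,\ \frac{1-p}{1-q}\Big\}.$$
> (i) The order of the candidates is identifiable if and only if $\Lambda\ge M-1$.
>
> (ii) If $1<\Lambda<M-1$, the supremum of $\mu_b-\mu_a$ over compatible models is $(M-1)/\Lambda-1$.
>
> (iii) If $M\ge3$, there is no level $m$ for which the order of the prevalences $\pi_{a,m}$ and $\pi_{b,m}$ is identifiable.

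The full score distributions are observed, yet only $p$ and $q$ enter the answer. Part (iii) extends the earlier result on prevalences from some pair to every pair.

*Remark.* Draw $\gamma_a$ and $\gamma_b$ independently and uniformly from the simplex. Then $(1-\gamma_{a,1})^{M-1}$ and $(1-\gamma_{b,1})^{M-1}$ are independent uniform variables. Identifiability requires one to be at least $(M-1)^{M-1}$ times the other, so its probability is at most $(M-1)^{-(M-1)}$.

### 4.2 Panels of judges

With several tests, one path must enclose several points. A third extremal configuration then appears, with $b$ on levels $\{1,M-1\}$ and $a$ on levels $\{2,M\}$. The three configurations lead to the quantities

$$\alpha^*=\min_i\frac{p_i}{q_i},\qquad \beta^*=\min_i\frac{1-q_i}{1-p_i},$$

$$\sigma^*=\sup\Big\{\alpha+\beta:\ \alpha,\beta\in(0,1],\ \ \frac{p_i}{\alpha}+\frac{1-q_i}{\beta}\ge1\text{ for all }i\Big\},$$

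$$\rho=\max\big\{(M-1)\alpha^*,\ (M-1)\beta^*,\ (M-2)(\sigma^*-1)\big\}-1.$$

Also let $g=\max_i(q_i-p_i)$.

> **Theorem 2.** Consider two candidates and any number of judges.
>
> (i) Let the cutoff sets be arbitrary, and suppose $p_i<q_i$ at every test. The order is identifiable if and only if $\rho\le0$. In that case $\mu_a>\mu_b$ and $\mu_a-\mu_b\ge g|\rho|$. If $\rho>0$, the supremum of $\mu_b-\mu_a$ over compatible models is $\rho$.
>
> (ii) In the baseline case, allow the judges to disagree, and suppose $p_i\ne q_i$ for some $i$. The compatible signs of $\mu_a-\mu_b$ are exactly the signs of (1) over staircases whose convex hull contains every $(p_i,q_i)$ in its interior.

Further tests and candidates can only remove models for the pair. Hence $\rho\le0$ for any set of tests favoring $a$ certifies that $a$ is better on every leaderboard.

**Example 1: Two inconclusive judges can be conclusive together.** Let $M=3$, with tests $(0.1,0.3)$ and $(0.7,0.9)$. Each alone has $\Lambda=9/7<2$. Together they give $\alpha^*=\beta^*=1/3$ and $\sigma^*<2$, so $\rho<0$.

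**Example 2: The third term is needed.** Let $M=5$, with tests $(0.1,0.4)$ and $(0.6,0.9)$. Then $4\alpha^*=4\beta^*=1$. However, $\alpha=\beta=0.7$ is feasible, so $\rho\ge0.2$.

*Remark.* The *moderate constancy* assumption of Vossler et al. lets a judge use different vertices on its own answers. Under it, Theorem 2 applies to the judges other than $a$ and $b$ (Appendix A.3).

### 4.3 Leaderboards

Other candidates carry information about $a$ and $b$, because the judge's vertices must enclose them too. Consider one baseline judge, and call any finite list of observed distributions containing $\gamma_a$ and $\gamma_b$ a *leaderboard*.

Widely spread candidates push the vertices toward the corners of the simplex. Even then, baseline monotonicity does not reveal which corners belong to levels $2,\dots,M$. To measure the least favorable assignment, put $d=\gamma_a-\gamma_b$, sort $d_2,\dots,d_M$ as $d_{(2)}\ge\dots\ge d_{(M)}$, and define

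$$\omega=\sum_{m=2}^M(m-1)\,d_{(m)}.$$

> **Theorem 3.** Consider one baseline judge, $M\ge3$, and distributions $\gamma_a,\gamma_b$ with $p\le q$.
>
> (i) If $\Lambda\ge M-1$, the order of $a$ and $b$ is identifiable on every leaderboard.
>
> (ii) If $\omega<0$, it is identifiable on no leaderboard.
>
> (iii) Otherwise, for every $K\ge M+3$, it is identifiable on some leaderboards of size $K$ and not on others.
>
> (iv) Deciding whether a designated pair is identifiable on a given rational leaderboard is coNP-hard when $M$ and $K$ are part of the input.

The two explicit conditions therefore settle every case that can be settled from the pair's own scores. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time criterion settles all the others.

## 5 RANKING FROM JOINT SCORES

So far the data have been each judge's marginal score distribution. Now suppose that the judges are conditionally independent given the true score, and that we observe their joint score distribution for each candidate. Compatible models must then satisfy this independence and reproduce the joint distributions.

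Call a model *full* if every level has positive probability for at least one candidate. On two levels, one judge is enough for ranking. One might hope for a similar saving on larger scales, since ranking asks for less than recovering every $\pi_k$. In the worst case there is no saving.

> **Theorem 4.** Let $M\ge3$, with conditionally independent baseline judges and observed joint scores.
>
> (i) If $J\ge2M-2$ and the true model is full, the entire ranking is identifiable.
>
> (ii) If $J\le2M-3$, there are two full models for two candidates with identical joint score distributions and opposite strict rankings.

## 6 ILLUSTRATION

We apply Theorem 2 to two candidates from the MTBench table in the appendix of Vossler et al., treating empirical frequencies as exact.

| Judge | Candidate | Counts of scores 1–5 | Mean |
|---|---|---|---|
| Claude 3.5 Haiku | Vicuna 13B ($a$) | 1, 7, 24, 27, 19 | 3.72 |
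| Claude 3.5 Haiku | Llama 13B ($b$) | 29, 32, 11, 5, 0 | 1.90 |
| GPT-4o mini | Vicuna 13B ($a$) | 7, 12, 19, 25, 18 | 3.43 |
| GPT-4o mini | Llama 13B ($b$) | 43, 24, 15, 0, 0 | 1.66 |

In the baseline case, $\beta^*\approx0.521$ and $\rho=4\beta^*-1\approx1.08$. Both judges favor Vicuna by about 1.8 points, yet these rows are compatible with Llama being a full point better.

Now assume that the first judge is also monotone at cutoff 2. This adds the test $(8/78,61/77)$, whose two ratios are about $7.72$ and $4.32$. Both exceed 4, so Vicuna is certified to be better.

## 7 DISCUSSION

The contrast between two and three levels is the first step of a threshold that grows linearly with the size of the scale. The criteria above show which comparisons follow from constancy and monotonicity, and which depend on further assumptions such as a prior on judge quality.

All results concern population distributions. When judges have several monotone cutoffs and the tests disagree, we give only a sufficient condition. Theorem 3 covers one baseline judge. Extending it to panels and adding bounds on judge accuracy are natural next steps.

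# Supplementary Materials

## A PROOFS

Write $e_m$ for the point mass at $m$.

### A.1 An upper bound on reversals

**Lemma 1.** Let $\pi_a,\pi_b$ be distributions on $M\ge2$ levels. Suppose finitely many points with $0<p_i<q_i<1$ each satisfy (2) for some strictly decreasing $x_1,\dots,x_M\in[0,1]$. Then

$$\mu_b-\mu_a\le w\rho'\quad\text{for some }w\in[g,1]\text{ and }\rho'\le\rho .$$

If $\mu_b\ge\mu_a$, we may take $\rho'<\rho$.

*Proof.* Call $z_t$ *upper* if $B_t>A_t$. By (2), some point has $B_t-A_t\ge g>0$. Let $t_1<\dots<t_h$ be the indices of the upper points, and put $t_0=0$ and $t_{h+1}=M$. Define

$$v_l=A_{t_{l+1}}-B_{t_l}\quad(0\le l\le h),\qquad V=\max_l v_l .$$

In particular, $v_0=A_{t_1}\ge0$ and $v_h=1-B_{t_h}\ge0$.

If $t_l<t<t_{l+1}$, then $A_t-B_t\le v_l\le V$. There are $M-1-h$ such indices. The sum of $A_t-B_t$ over the upper points is $\sum_l v_l-1$. Hence (1) gives

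$$\mu_b-\mu_a\le(M-1-h)V+\sum_{l=0}^h v_l-1.\tag{3}$$

*Case 1: $V=v_0$.* Set $w=1-v_h=B_{t_h}\in[g,1]$ and $\alpha=V/w<1$. Bounding $v_0,\dots,v_{h-1}$ by $V$ in (3) gives

$$\mu_b-\mu_a\le(M-1)V-w=w\big((M-1)\alpha-1\big).$$

Upper points satisfy $A_t\ge V=\alpha w\ge\alpha B_t$. All other points satisfy $A_t\ge B_t\ge\alpha B_t$. By (2), $p_i\ge\alpha q_i$ for all $i$, so $\alpha\le\alpha^*$.

*Case 2: $V=v_h$.* Set $w=1-v_0\in[g,1]$ and $\beta=V/w<1$. Now (3) gives $\mu_b-\mu_a\le w\big((M-1)\beta-1\big)$. Upper points satisfy $1-B_t\ge V=\beta w\ge\beta(1-A_t)$. All other points satisfy $1-B_t\ge1-A_t\ge\beta(1-A_t)$. By (2), $\beta\le\beta^*$.

*Case 3: $V=v_l>\max(v_0,v_h)$ for some $0<l<h$.* Here $M\ge3$. Set

$$w=1-v_0-v_h=B_{t_h}-A_{t_1}\in[g,1],\qquad \alpha=\frac{A_{t_{l+1}}-A_{t_1}}{w},\qquad \beta=\frac{B_{t_h}-B_{t_l}}{w}.$$

Since $A_{t_{l+1}}<B_{t_h}$ and $B_{t_l}>A_{t_1}$, both $\alpha$ and $\beta$ are less than 1. Their sum is $1+V/w$, so both are positive. By (3),

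$$\mu_b-\mu_a\le(M-2)V-w=w\big((M-2)(\alpha+\beta-1)-1\big).$$

We claim that $A_t/\alpha+(1-B_t)/\beta\ge1$ along the whole path. At a point that is not upper, the left side is at least $A_t+1-B_t\ge1$. At an upper point it is at least

$$v_0+v_h+\frac{A_t-A_{t_1}}{\alpha}+\frac{B_{t_h}-B_t}{\beta}.$$

Both fractions are nonnegative. The first is at least $w$ if $t\ge t_{l+1}$, and the second is at least $w$ if $t\le t_l$. This proves the claim. By (2), $(\alpha,\beta)$ is feasible in the definition of $\sigma^*$, so $\alpha+\beta\le\sigma^*$.

*Strictness.* If $\mu_b\ge\mu_a$, then (1) and the existence of an upper point give some $t\in\{1,\dots,M-1\}$ with $A_t>B_t$. In each case, the linear inequality proved for the path is strict at this point. The point has positive weight in (2), so the inequality is strict at every test. Thus $\alpha<\alpha^*$ in Case 1 and $\beta<\beta^*$ in Case 2. In Case 3, $\alpha$ can be increased slightly, so $\alpha+\beta<\sigma^*$. ∎

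### A.2 Models approaching the bound

**Lemma 2.** Consider two candidates, $M\ge3$, and arbitrary cutoff sets, with $p_i\le q_i$ at every test. Each of the following values of $\mu_b-\mu_a$ occurs in a compatible model:

- (a) $(M-1)\alpha-1$, for $0<\alpha<\alpha^*$.
- (b) $(M-1)\beta-1$, for $0<\beta<\beta^*$.
- (c) $(M-2)(\alpha+\beta-1)-1$, for $\alpha,\beta\in(0,1)$ with $\alpha+\beta>1$, provided $M\ge4$ and every test has $p_i<q_i$ and $p_i/\alpha+(1-q_i)/\beta>1$.

*Proof.* For a distribution $\gamma$ with cumulative distribution function $G$, let $L_\alpha\gamma$ and $U_\alpha\gamma$ have distribution functions

$$\min\{1,\ G/\alpha\}\qquad\text{and}\qquad\max\{0,\ 1-(1-G)/(1-\alpha)\}.$$

Then $\gamma=\alpha L_\alpha\gamma+(1-\alpha)U_\alpha\gamma$.

We treat each judge separately and drop the indices $i,j$. Each construction specifies vertices at levels $1$, $M$ and some levels in between. The other vertices are filled in by linear interpolation, which preserves strict monotonicity.

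(a) Take $\pi_a=\alpha e_1+(1-\alpha)e_M$ and $\pi_b=e_{M-1}$, with

$$\theta_1=L_\alpha\gamma_a,\qquad\theta_{M-1}=\gamma_b,\qquad\theta_M=U_\alpha\gamma_a .$$

At each test, $x_1=\min\{1,p/\alpha\}>q=x_{M-1}\ge p>x_M$.

(b) Take $\pi_a=e_2$ and $\pi_b=(1-\beta)e_1+\beta e_M$, with

$$\theta_1=L_{1-\beta}\gamma_b,\qquad\theta_2=\gamma_a,\qquad\theta_M=U_{1-\beta}\gamma_b .$$

At each test, $x_1>q\ge p=x_2>\max\{0,1-(1-q)/\beta\}=x_M$.

(c) Take $\pi_a=\alpha e_2+(1-\alpha)e_M$ and $\pi_b=(1-\beta)e_1+\beta e_{M-1}$. Start with

$$\theta_1=L_{1-\beta}\gamma_b,\quad\theta_2=L_\alpha\gamma_a,\quad\theta_{M-1}=U_{1-\beta}\gamma_b,\quad\theta_M=U_\alpha\gamma_a .$$

Since $p<q$ and $\alpha+\beta>1$, we have $x_1\ge x_2$ and $x_{M-1}\ge x_M$. Since $p/\alpha>1-(1-q)/\beta$, $p>0$ and $q<1$, we have $x_2>x_{M-1}$.

Now mix $\theta_1,\theta_{M-1}$ with $\gamma_b$, and $\theta_2,\theta_M$ with $\gamma_a$, giving the added distribution a small weight $\eta>0$. The observed distributions are unchanged. The two weak inequalities become strict because $q>p$, and the middle inequality persists.

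In all three cases the model reproduces $\gamma_a$ and $\gamma_b$, and the stated gap follows from $\pi_a$ and $\pi_b$. ∎

### A.3 Proofs for Theorems 1 and 2

*Proof for Theorem 2(i).* By Lemma 1, a compatible model with $\mu_b\ge\mu_a$ satisfies

$$0\le\mu_b-\mu_a\le\rho'<\rho.\tag{4}$$

If $\rho\le0$, this is impossible, so $\mu_a>\mu_b$. Lemma 1 also gives $\mu_b-\mu_a\le w\rho\le g\rho$.

Suppose $\rho>0$. Then $M\ge3$, because $\alpha^*,\beta^*<1$. If the maximum defining $\rho$ is attained by its first or second term, Lemma 2(a) or (b) gives gaps approaching $\rho$. Otherwise $(M-2)(\sigma^*-1)>1$, so $\sigma^*>1$ and $M\ge4$. Multiply a nearly optimal $(\alpha,\beta)$ by a factor slightly below 1 and apply Lemma 2(c). Together with (4), this shows that the supremum is $\rho$. Lemma 2(a) with small $\alpha$ gives a model with $\mu_a>\mu_b$, so the order is not identifiable. ∎

*Proof for Theorem 1.* Consider a single test, and let $(\alpha,\beta)$ be feasible for $\sigma^*$ with $\alpha+\beta=1+v>1$. The function

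$$u\mapsto \frac pu+\frac{1-q}{1+v-u}$$

is convex on $[v,1]$ and is at least 1 at $u=\alpha$. It is therefore at least 1 at an endpoint, which means $v\le\alpha^*$ or $v\le\beta^*$. Hence $\sigma^*-1\le\max(\alpha^*,\beta^*)=1/\Lambda$, and

$$\rho=(M-1)/\Lambda-1.\tag{5}$$

Parts (i) and (ii) now follow from Theorem 2(i) when $p<q$. If $p=q$, then $\Lambda=1$. For $M=2$, strict monotonicity forces $\pi_a=\pi_b$, an identifiable tie. For $M\ge3$, Lemma 2(a) gives both signs.

For (iii), fix $m\in\{2,\dots,M-1\}$. Construction (a) remains valid with level $m$ in place of $M-1$, and construction (b) with level $m$ in place of 2. In the first model, $\pi_a-\pi_b$ is positive at levels $1$ and $M$ and negative at $m$. In the second, all three signs are reversed. ∎

*Proof for Theorem 2(ii).* Take a compatible model. Let $\nu=\min(\pi_a,\pi_b)$ coordinatewise and $\tau=1-\sum_m\nu_m$. Since the observations differ, $\tau>0$. For $k\in\{a,b\}$ and each judge, set

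$$\pi_k'=(\pi_k-\nu)/\tau,\qquad \theta_m'=\tau\theta_m+\sum_l\nu_l\theta_l .$$

This model is compatible, its path is a staircase, and its gap is the original gap divided by $\tau$.

By (2), each $(p_i,q_i)$ lies in the hull of this staircase. Suppose it lies on a supporting line. That line must contain $z_1,\dots,z_{M-1}$, since they have positive weight. If these points are not all equal, the line is horizontal or vertical. If they are all equal, they equal $(0,1)$ or $(1,0)$. In either case the line, which meets the open unit square, strictly separates $(0,0)$ from $(1,1)$. This is a contradiction, so each test point is interior.

Conversely, suppose every test point is interior to the hull of a staircase. Each is then a convex combination of $z_0,\dots,z_M$ with all weights positive. For each judge, let $x_m$ be the total weight on $z_m,\dots,z_M$. Then $x$ is strictly decreasing and (2) holds.

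Let $\bar\gamma_k$ be $\gamma_k$ conditioned on a score above 1. Put $\theta_m=x_me_1+(1-x_m)\bar\gamma_a$ on the support of $\pi_a$, and use $\bar\gamma_b$ in place of $\bar\gamma_a$ at all other levels. The supports are disjoint, so this model reproduces both observed distributions. ∎

*Moderate constancy.* With two candidates, a judge that is $a$ or $b$ has separate vertices for each of them. Take any $\pi$ with mean $\mu$ and any observed distribution function $G$. The functions

$$G_m=G+\frac{\mu-m}{M}\,G(1-G)$$

are distribution functions, decrease strictly in $m$ at every test, and average to $G$ under $\pi$. Such a judge therefore places no restriction on $\pi_a$ or $\pi_b$ and can be removed.

### A.4 Proof for Theorem 3

*Part (i).* A compatible model for the leaderboard restricts to one for the pair, so Theorem 1 applies.

*Part (ii).* For a permutation $\phi$ of $\{2,\dots,M\}$, consider the vertices

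$$\theta_1=e_1,\qquad\theta_m=x_me_1+(1-x_m)e_{\phi(m)},\qquad 1>x_2>\dots>x_M\ge0.\tag{6}$$

They determine $\pi_{k,m}=\gamma_{k,\phi(m)}/(1-x_m)$ for $m\ge2$, and $\pi_{k,1}=\gamma_{k,1}-\sum_{m\ge2}x_m\pi_{k,m}$. Every $\gamma_{k,1}$ is positive, so this is a compatible model for any given leaderboard once $x_2$ is small. Its gap is

$$\mu_a-\mu_b=\sum_{m=2}^M\frac{(m-1)\,d_{\phi(m)}}{1-x_m}.\tag{7}$$

As $x_2\to0$, this tends to $S(\phi)=\sum_{m\ge2}(m-1)d_{\phi(m)}$. By the rearrangement inequality, $\min_\phi S(\phi)=\omega$. The average of $S(\phi)$ over permutations is $M(q-p)/2\ge0$. If $\omega<0$, then $S$ takes both signs, and so does the gap.

*Part (iii).* Since $\Lambda<M-1$, adding copies of $b$ leaves the pair non-identifiable.

For the other direction, fix a small $\eta\in(0,1/2)$ and add the $M+1$ candidates

$$\eta e_1+(1-\eta)e_s\quad(2\le s\le M),\qquad(1-\eta)e_1+\eta e_2,\qquad(1-\eta)e_1+\eta e_3 .$$

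Add copies of $b$ to reach size $K$.

In any compatible model, the first group forces, for each $s\ge2$, a vertex supported on $\{1,s\}$ with first coordinate at most $\eta$. These $M-1$ vertices are distinct. Each of the last two added distributions uses a vertex with first coordinate at least $1-\eta$, and only one vertex remains. Its support lies in $\{1,2\}\cap\{1,3\}$, so it is $e_1$. Every compatible model therefore has the form (6) with $x_2\le\eta$.

If $p=q$, then $\omega\ge0$ and the average of $S$ is zero, so $S$ vanishes identically. This forces $d=0$, and (7) gives a tie in every model.

Suppose $p<q$. For small $\eta$, (7) is positive for every $\phi$ with $S(\phi)>0$. If $S(\phi)=0$, then $\phi$ minimizes $S$, so $d_{\phi(m)}$ is nonincreasing in $m$. The terms of $S(\phi)$ are not all zero, and the positive terms precede the negative ones. The factors $1/(1-x_m)$ strictly decrease, so (7) is again positive.

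*Part (iv).* We reduce from vertex cover, which is NP-complete (Karp, 1972). Take a graph with $n$ nodes, edge set $E$, and a budget $1\le\kappa\le n$. Put

$$N=n+|E|+7,\qquad M=N+\kappa+1,\qquad r=\frac1{8NM},$$

$$q=1-r,\qquad p=\frac{q}{N-\frac12},\qquad c=1-\frac{3r}2 .$$

Identify the nodes with the scores $3,\dots,n+2$. The leaderboard consists of

$$\gamma_a=pe_1+(1-p)e_2,\qquad\gamma_b=qe_1+re_2,\qquad\gamma_{uv}=ce_1+\tfrac{3r}4(e_u+e_v)\quad(uv\in E).$$

It has polynomial size. Note that $1/N<p<1/6$, $q-p>1/2$, $\Lambda=N-\frac12$ and $\omega=q-p>0$. By (6) and (7), some compatible model has $\mu_a>\mu_b$. We show that the pair is non-identifiable exactly when a cover of size $\kappa$ exists.

**A cover gives a reversal.** Choose $\alpha\in(1/N,p)$. Set

$$\pi_a=\alpha e_1+(1-\alpha)e_{N+1},\quad\pi_b=e_N,\qquad\theta_1=e_1,\quad\theta_N=\gamma_b,\quad\theta_{N+1}=U_\alpha\gamma_a .$$

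This reproduces $\gamma_a$ and $\gamma_b$, with $0<x_{N+1}<q$ and $\mu_b-\mu_a=N\alpha-1>0$.

For each node $u$ in the cover, create the vertex $\psi_u=y_ue_1+(1-y_u)e_u$, with distinct small $y_u\in(0,x_{N+1})$. Place these at the last $\kappa$ levels in decreasing order of $y_u$.

For each edge $uv$, choose a covered endpoint $u$ and a weight $w_{uv}\in[0.6r,0.7r]$, with distinct weights for distinct edges. Define

$$\psi_{uv}=\frac{\gamma_{uv}-w_{uv}\psi_u}{1-w_{uv}} .$$

For small $y_u$ this is a probability vector. As $y_u\to0$, its first coordinate tends to $c/(1-w_{uv})$. These limits are distinct. They lie in $(q,1)$ because $w_{uv}(1-r)>r/2$ and $w_{uv}<3r/2$.

We can therefore place the $\psi_{uv}$ among levels $2,\dots,N-1$, fill the remaining levels with unused vertices, and keep the first coordinates strictly decreasing. Each $\gamma_{uv}$ is a mixture of $\psi_u$ and $\psi_{uv}$, so the model is compatible.

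**Without a cover, $a$ is always better.** Take any compatible model. Each candidate $uv$ gives positive weight to a level with $x_m\le c$. The vertex at that level is supported on $\{1,u,v\}$ and has positive mass on $u$ or $v$. Choosing one node from the support of each such vertex gives a cover. Hence there are at least $\kappa+1$ such levels. Let $D$ consist of exactly $\kappa+1$ of them.

Neither $a$ nor $b$ gives weight to $D$. Delete these levels and renumber the remaining $N$, obtaining means $\mu_a',\mu_b'$. Lemma 1 and (5), applied with $N$ levels, give

$$\mu_a'-\mu_b'\ge(q-p)\Big(1-\frac{N-1}{\Lambda}\Big)=\frac{q-p}{2N-1}>\frac1{4N}.$$

Restoring the deleted levels gives

$$\mu_a-\mu_b=\mu_a'-\mu_b'+\sum_{m\in D}(B_m-A_m).$$

Monotonicity implies $p\ge x_mA_m$ and $r\ge(1-x_m)(1-B_m)$. For $m\in D$ there are two cases.

- If $x_m\ge1/2$, then $A_m\le2p<1/3$ and $1-B_m\le r/(1-c)=2/3$. Thus $B_m-A_m>0$.
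- If $x_m<1/2$, then $1-B_m\le2r$. Thus $B_m-A_m\ge-2r$.

It follows that $\mu_a-\mu_b>1/(4N)-2r(\kappa+1)>0$. ∎

### A.5 Proof for Theorem 4

*Part (i).* We use Theorem 2 of Lovitz and Petrov (2023), which states the following. Consider a sum of $M\ge2$ nonzero product tensors with at least three factors. For a subset $S$ of the terms, let $d_f^S$ be the dimension spanned by their $f$th factors. If

$$2|S|\le1+\sum_f(d_f^S-1)\quad\text{whenever }|S|\ge2,$$

then this is the only decomposition into at most $M$ product tensors, up to order.

Let $Y_j$ indicate that judge $j$ gives score 1, and let $x_m^{(j)}$ be its mean at true level $m$. The data determine the tensor

$$\sum_{m=1}^M(\pi_{k,m})_{k\le K}\otimes\bigotimes_{j=1}^J\big(x^{(j)}_m,\ 1-x^{(j)}_m\big).$$

Its terms are nonzero because the model is full. By strict monotonicity, each judge factor has $d_f^S=2$ when $|S|\ge2$. The condition therefore holds for $|S|\le M-1$.

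If the $\pi_k$ are not all equal, the candidate factor has dimension at least 2 for $|S|=M$, so the condition holds there too. The terms are then determined up to order. Each judge factor sums to one, which fixes the scaling, and monotonicity fixes the order. Hence every $\pi_k$ is identified.

If the $\pi_k$ are all equal, all candidates have the same joint score distribution. In any compatible model, fix $m$ and assign distinct judges $j(l)$ to the levels $l\ne m$. Conditional independence gives

$$\mathbb E_k\prod_{l\ne m}\big(Y_{j(l)}-x_l^{(j(l))}\big)=\pi_{k,m}\prod_{l\ne m}\big(x_m^{(j(l))}-x_l^{(j(l))}\big).$$

The product on the right is nonzero, and the left side does not depend on $k$. So all candidates tie in that model as well.

*Part (ii).* We use the standard device of splitting a signed measure that annihilates polynomials (see, e.g., Wu and Yang, 2020). For $y_1<\dots<y_{2M}$ and $c\in(y_2,y_3)$, set

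$$\lambda_i(c)=\frac{y_i-c}{\prod_{l\ne i}(y_i-y_l)} .$$

If $f$ is a polynomial of degree at most $2M-3$, then $\sum_i\lambda_i(c)f(y_i)=0$. Indeed, this sum is a divided difference of order $2M-1$ of a polynomial of degree at most $2M-2$.

The weights are positive on $I^+=\{1,4,6,\dots,2M\}$ and negative on $I^-=\{2,3,5,\dots,2M-1\}$. Each set has $M$ elements. Normalizing $|\lambda_i(c)|$ on each set gives two distributions with equal moments through order $2M-3$. Label the points of each set $1,\dots,M$ in increasing order, and let $\mu^\pm(c)$ be the mean labels.

Take $y_2=0$, $y_3=\eta$, $y_i=i$ for $i\ge4$, $c_a=2\eta/3$ and $c_b=\eta/3$. As $y_1\to-\infty$, the rescaled weight $|y_1\lambda_1(c)|$ tends to zero, and

$$|y_1\lambda_i(c)|\to\frac{|y_i-c|}{\prod_{l\ne1,i}|y_i-y_l|}\qquad(i\ge2).$$

We compare the means under these limiting weights.

- On $I^+\setminus\{1\}$, which has $M-1\ge2$ points, the ratio $(y_i-c_a)/(y_i-c_b)$ strictly increases. Hence $\mu^+(c_a)>\mu^+(c_b)$.
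- On $I^-$, let $\eta\to0$ and put $C=1/\prod_{l\ge4}y_l$. The weights on labels 1 and 2 tend to $(2C/3,C/3)$ for $c_a$ and to $(C/3,2C/3)$ for $c_b$. Every other weight has the same finite limit for both. Hence $\mu^-(c_a)<\mu^-(c_b)$ for small $\eta$.

Fix such an $\eta$, and then a finite $y_1$ for which both strict inequalities hold. Choose a decreasing affine map $\ell$ sending all the $y_i$ into $(0,1)$.

Build one model on $I^+$ and one on $I^-$, giving candidate $k\in\{a,b\}$ the normalized weights $|\lambda_i(c_k)|$. At the level corresponding to $y_i$, each judge independently gives score 1 with probability $\ell(y_i)$ and score 2 otherwise. Both models are full and satisfy Assumptions 1 and 2. The conditional probability of any joint score pattern is a polynomial in $y_i$ of degree at most $J\le2M-3$. The two models therefore have the same joint score distributions and opposite rankings. ∎
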